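# ACCELERATED FEDERATED LEARNING IN STREAMING SUBSPACE WITH A NEAR-OPTIMAL NUMBER OF FULL ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Learning in Streaming Subspace (`FLSS`) sends a full vector once every $s$ rounds and only $R$ projection coefficients in the other rounds. Its convergence theorem assumes that the expected update already lies in the subspace. It therefore does not show that a useful subspace can be learned, or how often full vectors are needed.

We remove this assumption with an accelerated variant, `AFLSS`, that has the same communication pattern. Suppose that, outside an unknown subspace of dimension $r\le R/4$, the condition number is $\kappa_r$ and the noise variance is at most $\rho\sigma^2$. Here $\sigma^q$ bounds the $q$-th moment of the noise. For a $\mu$-strongly convex loss, put $n=\sigma^2/(\mu\varepsilon)$. Then `AFLSS` reaches error $\varepsilon$ with about
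$$r+\sqrt{\kappa_r}\log(1/\varepsilon)+\rho n+r(n/r)^{q/(2q-2)}$$
full rounds, up to a logarithm on the first term. We prove a matching lower bound for span protocols, capped by the cost of uncompressed training.

## 1 INTRODUCTION

Communication is a main cost of federated learning, and training trajectories are often close to low-dimensional. `FLSS` [FLSS] exploits this by tracking a rank-$R$ subspace of past global updates and projecting client updates onto it. Its main result [FLSS, Theorem 3.4.1 and Corollary 3.4.2] bounds the error after $T$ rounds, for large $T$, by a quantity of order at least
$$\frac{\kappa(\tau G^2+L\Gamma)}{\mu T}.\tag{1}$$
Here $\kappa=L/\mu$ is the condition number, $\tau$ is the number of local gradient evaluations, $G^2$ bounds their second moment, and $\Gamma$ measures heterogeneity.

The bound rests on [FLSS, Assumption 3.4.4], which says that projection preserves the expected update. The extended version of Zhang et al. (2026) keeps this assumption. The recursion they analyze projects onto one fixed subspace in every round, so it can converge only if the displacement to the minimizer lies in that subspace. Two questions remain: ❶ can a subspace learned from the stream provably replace most full rounds, and ❷ how many full rounds are unavoidable?

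We answer both by changing what the subspace tracks. `AFLSS` records directions of large curvature and directions of large noise. It handles these with many compressed rounds and handles the remaining directions with a few full rounds. Neither the gradients nor the minimizer need to be close to the subspace. Our contributions are as follows:

- We prove an accelerated rate without the subspace assumption. The interval $s$ multiplies only the curvature and noise outside an unknown $r$-dimensional subspace, and explicit costs of learning that subspace.

- With no low-rank structure at all, the leading term is $O(sG^2/(\mu MT))$ for $M$ sampled clients. Compared with (1), this removes $\kappa$, $\tau$ and $\Gamma$ and gains a factor $M$, at the price of a factor $s$ that we show is necessary.

- We determine the number of full rounds that span protocols need, up to one logarithm on the additive term $r$. The noise terms are necessary under any participation level, even with local steps. The curvature terms are necessary under full participation or without local steps.

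## 2 RELATED WORK

**Federated Learning.** He et al. (2024) showed that greedy low-rank projection can fail under noise, and Chen et al. (2025) obtained convergence by adding error feedback and reselecting directions. He et al. (2026) and Zhu et al. (2026) use random subspaces. Liu (2026) bounds the error through the part of the gradient that the subspace misses. Iosub & Levy (2026) combine unbiased compression with periodic full rounds and persistent client state. To our knowledge, no earlier result bounds the number of full rounds by the curvature and noise outside an unknown subspace.

**Training in Small Subspaces.** Two results are closest to ours. Gasnikov et al. (2022) separate the gradient complexities of two blocks of variables, with a *known* split and exact gradients. Liu et al. (2023) learn the leading eigenspace of a *quadratic* and use $\tilde O(r+\sqrt{\kappa_r})$ exact gradients; their extension to other losses requires Lipschitz Hessians. We allow an unknown split, general smooth strongly convex losses and noise, and we count full rounds separately from compressed ones.

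Random sketches (Yue et al., 2023; Omiya et al., 2026) also benefit from spectral decay. With exact gradients in high dimension, they can send fewer scalars than our method. They are outside the class covered by our lower bound.

**Borrowed Tools.** Our outer step adapts Monteiro & Svaiter (2013) and Gasnikov et al. (2022), with a schedule modeled on Stich (2019). The inner solver is recursive regularization (Allen-Zhu, 2018; Foster et al., 2019; Lan et al., 2023). The tracker is Frequent Directions (Liberty, 2013), and its log-determinant analysis follows Luo et al. (2016). Learning curvature from gradient differences comes from quasi-Newton methods. The curvature lower bound uses Nesterov's chain, divided between clients as in Arjevani & Shamir (2015).

## 3 METHODOLOGY

### 3.1 PROBLEM STATEMENT

We minimize $F=\frac1N\sum_{k=1}^NF_k$ over $\mathbb R^D$. Write $w^*$ for the minimizer, $F^*=F(w^*)$, and $\Delta=F(w_0)-F^*$.

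In each round, $M$ uniformly sampled clients each average $\tau$ fresh stochastic gradients at a common point $w$. The mean of their results is $\nabla F(w)+\xi$. Every $s$-th round is *full*, and the server receives this vector. In the other rounds it receives only $P^{\mathsf T}(\nabla F(w)+\xi)$, where $P$ has at most $R<D$ orthonormal columns. We put $Q=I-PP^{\mathsf T}$.

### 3.2 ACCELERATED STEPS AROUND A SUBSPACE

The method takes $J$ accepted steps. Each attempt at a step is called an *epoch*. With the problem constants of Section 3.4, set
$$\omega^2=\sigma^2\big(\rho+(r/J)^{1-2/q}\big),\qquad \nu=20\omega,\qquad a=4\sqrt{120\kappa_r+\kappa/s^2}.$$
For $1\le i\le J$, set $a_i=a+(i-J/2)_+$ and
$$\theta_i=\frac2{a_i},\qquad \ell_i=\frac{\mu}{4\theta_i^2},\qquad m_i=\Big\lceil\log_2\Big(1+\frac L{\ell_i}\Big)\Big\rceil,\qquad \chi_i=\frac{9\sigma m_i^{3/2}}{\sqrt s}.$$
Then $\theta_i\le1/2$ and $\ell_i\ge120L_r+L/s^2$. We omit the index $i$ within an epoch.

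**Proximal Step in the Subspace.** The routine $\mathtt{PROX}(y)$ works on the affine space $y+\operatorname{range}P$. Let $u_0=y$, $\gamma_k=2^k\ell$ and $\Phi_0=F+\frac\ell2\|\cdot-y\|^2$. For $k=1,\dots,m$, run the AC-SA method of Ghadimi & Lan (2012) on $\Phi_{k-1}$ from $u_{k-1}$ for
$$t_k=\Big\lceil164\sqrt{1+L/\gamma_{k-1}}+289s/m\Big\rceil$$
rounds. Call the result $u_k$ and put $\Phi_k=\Phi_{k-1}+\frac{\gamma_{k-1}}2\|\cdot-u_k\|^2$. The routine returns $u_m$. It uses only projected gradients.

**Probing a Point.** The routine $\mathtt{PROBE}(w)$ spends $s$ rounds at $w$, the last of which is full. It returns $(\bar g,g)$. Here $g$ is the gradient from the full round, and $\bar g$ is the average of the $s$ gradients projected by $PP^{\mathsf T}$.

---

**Algorithm 1** `AFLSS`

1. Set $x=z=w_0$, $B^{\rm curv}=B^{\rm noise}=0$ and $i=1$. Repeat steps 2–7 while $i\le J$, then return $x$.
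2. Let $P$ be an orthonormal basis of $\operatorname{range}B^{\rm curv}+\operatorname{range}B^{\rm noise}$. Set $y=(x+\theta z)/(1+\theta)$ and $u=\mathtt{PROX}(y)$.
3. Set $(\bar g_1,g_1)=\mathtt{PROBE}(u)$ and $u'=u-Qg_1/\ell$. Obtain $(\bar g_j,g_j)$ for $j=2,3,4$ by probing $u',u,u'$, in that order.
4. With $v=g_1-g_2$, check the two tests
$$\|\bar g_1+\ell(u-y)\|\le\tfrac\ell4\|u-y\|+\chi,\tag{T1}$$
$$\|Qv\|\le\tfrac12\max\{\|Qg_1\|,\nu\}.\tag{T2}$$
5. If both hold, *accept*: set $x\leftarrow u'$, $z\leftarrow(1-\theta)z+\theta u-\frac\theta\mu(\bar g_3+Qg_3)$ and $i\leftarrow i+1$.
6. If (T2) fails, set $B^{\rm curv}\leftarrow\mathtt{FD}(B^{\rm curv},v/\|Qv\|)$.
7. Set $B^{\rm noise}\leftarrow\mathtt{FD}(B^{\rm noise},g_1+g_2-g_3-g_4)$.

---

### 3.3 STREAMING SUBSPACE

A failure of (T2) reveals a direction outside the subspace in which the observed gradient changes sharply. Step 6 records that direction. The true gradients cancel in step 7, so that step records only noise. Both sketches have rank at most $R'=\lfloor R/2\rfloor$ and are stored in factored form.

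---

**Algorithm 2** Frequent Directions, $\mathtt{FD}(B,v)$ (Liberty, 2013)

1. Let $\delta$ be the $(R'+1)$-th largest eigenvalue of $B+vv^{\mathsf T}$. Let $E$ be the projector onto $R'+1$ leading eigenvectors.
2. Return $B+vv^{\mathsf T}-\delta E$.

---

### 3.4 THEORETICAL ANALYSIS

Fix a subspace $\mathcal U$ of dimension $r$, with $1\le r\le R/4$. Let $\Pi$ be the orthogonal projector onto $\mathcal U^\perp$. The algorithm knows the numerical constants below, but it does not know $\mathcal U$.

**Assumption 3.4.1** *$F$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. The number $L_r\in[\mu,L]$ satisfies*
$$F(w+d)\le F(w)+\langle\nabla F(w),d\rangle+\tfrac{L_r}2\|d\|^2\qquad\text{for all }w\in\mathbb R^D,\ d\in\mathcal U^\perp.$$

**Assumption 3.4.2** *There are $q\ge2$, $\sigma>0$ and $\rho\in[0,1]$ such that, at every query point and conditionally on the past,*
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^q\le\sigma^q,\qquad\mathbb E\|\Pi\xi\|^2\le\rho\sigma^2.$$

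These assumptions impose no low-rank structure: $L_r=L$, $\rho=1$ and $q=2$ give the usual bounded-variance setting. If $\nabla^2F\preceq A$ everywhere and $\mathcal U$ is the leading eigenspace of $A$, we may take $L_r=\lambda_{r+1}(A)$. The noise $\xi$ includes client sampling. If stochastic gradients have conditional second moment at most $G^2$ at the queried points, then $q=2$ and $\sigma^2=G^2/M$ are admissible.

Below, $c$ and $C$ denote positive absolute constants, while $c_q$ and $C_q$ depend only on $q$. Put
$$\kappa_r=\frac{L_r}\mu,\qquad J_r=r\log\frac{\mathrm eL}{L_r},\qquad\Lambda(t)=\log\Big(2+\min\Big\{s^2,\frac\kappa{\kappa_r+t^2}\Big\}\Big).$$

The following property of the tracker holds for every input sequence. It takes the place of the subspace assumption.

**Proposition 3.4.1** *Let $B_0=0$ and $B_t=\mathtt{FD}(B_{t-1},v_t)$ for a finite sequence $(v_t)$. Let $Q_t$ project onto $\ker B_{t-1}$. For all $H\ge1$ and $h>0$,*
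$$\sum_t\log(1+\|Q_tv_t\|^2)\le r\log H+\sum_t\Big(\frac{\|v_t\|^2}H+2\|\Pi v_t\|^2\Big),\tag{2}$$
$$\sum_t\|Q_tv_t\|^2\,\mathbf 1\{\|v_t\|\le h\}\le2rh^2+4\sum_t\|\Pi v_t\|^2.\tag{3}$$

**Theorem 3.4.1** *Let Assumptions 3.4.1 and 3.4.2 hold, and let $J\ge J_r$ be an integer. Algorithm 1 uses at most $7J$ epochs in expectation, each of $O(s)$ rounds. Its output satisfies*
$$\mathbb EF(x)-F^*\le2\Delta\exp\Big(-\frac{sJ}{88(\sqrt\kappa+s\sqrt{\kappa_r})}\Big)+\frac{C\sigma^2}{\mu sJ}\Big[\Lambda(J)^3+s\rho+s\Big(\frac rJ\Big)^{1-2/q}\Big].\tag{4}$$

Restarts give a guarantee for a fixed number of rounds.

**Corollary 3.4.1** *Under the same assumptions, let $T\ge1$ and $K=T/s$. A restarted version of Algorithm 1 uses at most $T$ rounds and returns $w_T$ with*
$$\mathbb EF(w_T)-F^*\le2\Delta\exp\Big(-\frac{cT}{\sqrt\kappa+s\sqrt{\kappa_r}+sJ_r}\Big)+\frac{C\sigma^2}{\mu T}\Big[\Lambda(K)^3+s\rho+s\Big(\frac rK\Big)^{1-2/q}\Big].\tag{5}$$

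The three terms in brackets account for ordinary statistical error, noise outside $\mathcal U$, and the cost of learning the noise directions. We always have $\Lambda^3=O(s)$, and $\Lambda(K)=O(1)$ once $K\ge\sqrt\kappa$. Taking $q=2$ and $\sigma^2=G^2/M$ gives the comparison with (1) stated in the introduction.

For a target error $\varepsilon\le\Delta/4$, define
$$n=\frac{\sigma^2}{\mu\varepsilon},\qquad\mathcal L=\log\frac\Delta\varepsilon,\qquad\alpha=\frac q{2q-2},\qquad K_\varepsilon=\sqrt{\kappa_r}\,\mathcal L+\rho n+r^{1-\alpha}n^\alpha.$$

**Corollary 3.4.2** *With suitable $J$ and $s$, Algorithm 1 has expected error at most $\varepsilon$. In expectation it uses*
$$K=O(J_r+K_\varepsilon)\ \text{full rounds and}\ \ O\big(K+\sqrt\kappa\,\mathcal L+n\log^3(2+L/L_r)\big)\ \text{rounds in total}.$$
*If $M=N$ and clients may accumulate gradients during a probe, the same holds with $K=O(J_r+\sqrt{\kappa_r}\,\mathcal L)$, even for $q=2$ and $\rho=1$.*

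Uncompressed accelerated minibatch SGD uses $O(\sqrt\kappa\,\mathcal L+n)$ rounds, all of them full. For comparison, if $q=4$ and $\rho\le(r/n)^{1/3}$, the noise costs only $O(r^{1/3}n^{2/3})$ full rounds in `AFLSS`.

**Optimality.** A *span protocol* starts at $0$. Let $V$ be the span of the vectors uploaded in earlier full rounds. The protocol obeys three rules:

- The type of each round is chosen before its samples are drawn.
- A sampled client makes at most $\tau$ queries. Its query points, and its upload in a full round, lie in the span of $V$ and the gradients it has obtained so far in that round.
- The output lies in $V$.

Compressed rounds may reveal any information, but they do not enlarge $V$. The protocol has *no local steps* if all queries lie in $V$. Both `FLSS` and Algorithm 1 are span protocols, and Algorithm 1 has no local steps. The accumulating variant in Corollary 3.4.2 is outside this class, because its clients keep private vectors between rounds.

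**Theorem 3.4.2** *Let $L_r\ge2\mu$ and $\varepsilon\le\Delta/4$, and let $D$ be sufficiently large. Suppose that a span protocol has expected error at most $\varepsilon$ on every instance that satisfies Assumptions 3.4.1 and 3.4.2 for some $\mathcal U$ and has $F(0)-F^*\le\Delta$. Suppose that on these instances it uses at most $T$ rounds and $K$ full rounds in expectation. Then*
$$T\ge c_qn,\qquad K\ge c_q\big(\rho n+\min\{n,r^{1-\alpha}n^\alpha\}\big).\tag{6}$$
*If, in addition, $M=N\ge2$ or the protocol has no local steps, then*
$$K\ge c_q\min\{\sqrt\kappa\,\mathcal L+n,\ r+K_\varepsilon\}.\tag{7}$$

Uncompressed training attains the first entry of (7). Corollary 3.4.2 attains the second, with $J_r$ in place of $r$. If one round in $s$ is full, (6) forces $T\ge c_qs\rho n$. Thus a rate independent of $s$ is impossible in this class when $\rho>0$.

**Communication and computational overhead.** Only four rounds of an epoch actually need $D$-dimensional messages, which gives at most $28J$ in expectation. As in `FLSS`, clients follow the broadcast aggregates to keep the model and subspace current. Storage is $O(DR)$. The extra arithmetic is $O(DR)$ per round and $O(DR^2)$ per epoch. We have not optimized the constants.

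## 4 CONCLUSION

A streaming subspace of rank $4r$ can provably exploit an unknown $r$-dimensional subspace of curvature and noise, with no assumption that it contains the updates. The resulting number of full rounds is optimal in the sense of Theorem 3.4.2, up to one logarithm. The guarantees are theoretical and concern the modified algorithm, rather than the original `FLSS` update. We leave open whether the logarithms in $J_r$ and $\Lambda$ are needed, and whether the term $\sqrt\kappa\,\mathcal L$ in the total number of rounds can be reduced.

## REFERENCES

- [FLSS] *Federated Learning in Streaming Subspace.* Manuscript.
- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- C. Chen, Y. He, P. Li, W. Jia, K. Yuan. Greedy low-rank gradient compression for distributed learning with convergence guarantees. arXiv:2507.08784, 2025.
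- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
- A. Gasnikov, D. Kovalev, G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439, 2022.
- S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. SIAM J. Optim., 2012.
- Y. He et al. Subspace optimization for large language models with convergence guarantees. Preprint, 2024.
- Y. He, Z. Huang, J. Geng, K. Yuan. FedSLoP. arXiv:2604.24012, 2026.
- R. Iosub, K. Y. Levy. Do compress, feel uncompressed. arXiv:2612.32490, 2026.
- G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
- E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.
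- J. Liu. FedLore. arXiv:2610.01620, 2026.
- Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
- G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
- S. Stich. Unified optimal analysis of the (stochastic) gradient method. Preprint, 2019.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.
- X. Zhang et al. Communication-efficient federated learning via global dynamic projection. arXiv:2612.30475, 2026.
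- S. Zhu, Z. Huang, Y. Xu, P. Li. Subspace optimization for efficient federated learning under heterogeneous data. arXiv:2604.25467, 2026.

## A CONVERGENCE OF AFLSS

### A.1 NOTATION

Within an epoch, let $\xi_j$ and $\bar\xi_j$ be the noise in $g_j$ and $\bar g_j$. Both have mean zero given the history before probe $j$, and $\mathbb E\|\bar\xi_j\|^2\le\sigma^2/s$. The projector $Q$ is fixed at the start of the epoch. Define
$$\Psi=F(x)-F^*+\tfrac\mu2\|z-w^*\|^2,\qquad\zeta=PP^{\mathsf T}\nabla F(u)+\ell(u-y),$$
$$X=\sum_{j=1}^4\|Q\xi_j\|^2,\qquad Y=3\|\bar\xi_1\|^2+\|\bar\xi_3\|^2+2X.$$
Let $S$ be the number of epochs.

We use one external convergence result (Ghadimi & Lan, 2012; see also Foster et al., 2019). Let $\Phi$ be $\beta$-smooth and $\gamma$-strongly convex on a Euclidean space, with minimizer $u^*$. Given $t$ unbiased gradients of variance at most $\sigma^2$, AC-SA started at $u_0$ returns $\hat u$ with
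$$\mathbb E\Phi(\hat u)-\Phi(u^*)\le\frac{2\beta\|u_0-u^*\|^2}{t^2}+\frac{8\sigma^2}{\gamma t}.\tag{8}$$

### A.2 KEY LEMMAS

The hypotheses of Theorem 3.4.1 apply throughout.

**Lemma A.2.1** *$\mathtt{PROX}$ takes at most $1180s$ rounds. Given the history at the start of an epoch, (T1) fails with probability at most $1/16$.*

*Proof. See Appendix A.4.*

We pad $\mathtt{PROX}$ to exactly $1180s$ rounds. Every epoch then has $c_0s$ rounds, with $c_0=1184$.

**Lemma A.2.2** *We have $\mathbb ES\le7J$ and $\mathbb E\sum_{\rm epochs}X\le144\omega^2J$.*

*Proof. See Appendix A.5.*

**Lemma A.2.3** *Let $\mathcal G$ be the history through the second probe, which determines acceptance. On acceptance, the new potential satisfies*
$$\mathbb E[\Psi^+\mid\mathcal G]\le(1-\theta)\Psi+\frac1\ell\Big(3\chi^2+\frac{\nu^2}2+\mathbb E[Y\mid\mathcal G]\Big).$$

*Proof. See Appendix A.6.*

### A.3 PROOF OF PROPOSITION 3.4.1

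Let $B$ be the final sketch, and let $\delta_t,E_t$ be the quantities in Algorithm 2. Then $B=\sum_t(v_tv_t^{\mathsf T}-\delta_tE_t)$. Also $\operatorname{tr}(\Pi E_t)\ge R'+1-r\ge(R'+1)/2$. Hence
$$(R'+1)\sum_t\delta_t+2\operatorname{tr}(\Pi B)\le2\sum_t\|\Pi v_t\|^2.$$

Let $\varphi$ be increasing and 1-Lipschitz on $[0,\infty)$, with $\varphi(0)=0$. Subtracting $\delta_tE_t$ lowers $\operatorname{tr}\varphi$ by at most $(R'+1)\delta_t$. Ky Fan's principle gives $\sum_{j>r}\lambda_j(B)\le\operatorname{tr}(\Pi B)$. Telescoping therefore yields
$$\sum_t\big[\operatorname{tr}\varphi(B_{t-1}+v_tv_t^{\mathsf T})-\operatorname{tr}\varphi(B_{t-1})\big]\le\sum_{j\le r}\varphi(\lambda_j(B))+2\sum_t\|\Pi v_t\|^2.\tag{9}$$

First take $\varphi(\lambda)=\log(1+\lambda)$. The $t$-th summand on the left is
$$\log\big(1+v_t^{\mathsf T}(I+B_{t-1})^{-1}v_t\big)\ge\log(1+\|Q_tv_t\|^2).$$
Since $\varphi(\lambda)\le\log H+\lambda/H$ and $\operatorname{tr}B\le\sum_t\|v_t\|^2$, we obtain (2).

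Next take $\varphi(\lambda)=h^2\lambda/(h^2+\lambda)\le h^2$, and write $A=h^2I+B_{t-1}$. By the Sherman–Morrison formula, the $t$-th summand is
$$\frac{h^4v_t^{\mathsf T}A^{-2}v_t}{1+v_t^{\mathsf T}A^{-1}v_t}\ge\frac{\|Q_tv_t\|^2}{1+\|v_t\|^2/h^2}\ge\tfrac12\|Q_tv_t\|^2\,\mathbf 1\{\|v_t\|\le h\}.$$
This gives (3). ∎

### A.4 PROOF OF LEMMA A.2.1

Since $L/\ell\le s^2$, we have $m\le2s$. Thus
$$\sum_kt_k\le165m+\frac{164s}{1-2^{-1/2}}+289s\le1180s.$$

Condition on the start of the epoch, and take all gradients within $y+\operatorname{range}P$. There $\Phi_k$ is $\gamma_k$-strongly convex and $(L+\gamma_k)$-smooth. Let $u_k^*$ be its minimizer. Put $d_0=\|y-u_0^*\|$ and $d_k=\|u_k-u_{k-1}^*\|$ for $k\ge1$.

The inequalities $\Phi_k(u_k^*)\le\Phi_k(u_{k-1}^*)$ and $\Phi_{k-1}(u_{k-1}^*)\le\Phi_{k-1}(u_k^*)$ give $\|u_k-u_k^*\|\le d_k$. Hence $\|u_{k+1}-u_k\|\le d_k+d_{k+1}$. Moreover,
$$\zeta=\nabla\Phi_0(u_m)=\nabla\Phi_{m-1}(u_m)-\sum_{k=1}^{m-1}\gamma_{k-1}(u_m-u_k).$$
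Using $\gamma_0+\dots+\gamma_{k-1}\le\gamma_k$ and $L\le\gamma_m$, we get
$$\|\zeta\|\le(L+\gamma_{m-1})d_m+\sum_{k=1}^{m-1}\gamma_k(d_k+d_{k+1})\le2\sum_{k=1}^m\gamma_kd_k.$$

Put $A_k=\gamma_k(\mathbb Ed_k^2)^{1/2}$. By (8) and strong convexity,
$$A_k\le\frac{4\sqrt{1+L/\gamma_{k-1}}}{t_k}A_{k-1}+\frac{8\sigma}{\sqrt{t_k}}\le\frac{A_{k-1}}{41}+\frac{8\sigma}{17}\sqrt{\frac ms}.$$
Summing over $k$ and applying Minkowski's inequality gives
$$(\mathbb E\|\zeta\|^2)^{1/2}\le\frac{\ell d_0}{20}+\frac{\sigma m^{3/2}}{\sqrt s}=\frac{\ell d_0}{20}+\frac\chi9.\tag{10}$$

Strong convexity of $\Phi_0$ gives $\ell\|u-y\|\ge\ell d_0-\|\zeta\|$. The left side of (T1) equals $\|\zeta+\bar\xi_1\|$. A failure of (T1) therefore implies
$$\tfrac54\|\zeta\|+\|\bar\xi_1\|>\tfrac14\ell d_0+\chi.$$
By (10) and $\sigma/\sqrt s\le\chi/9$, the $L^2$ norm of the left side is at most one quarter of the right side. Markov's inequality for its square finishes the proof. ∎

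### A.5 PROOF OF LEMMA A.2.2

We first stop the algorithm after an arbitrary fixed number of epochs, so that $S$ is bounded. Monotone convergence removes this restriction at the end. All sums run over executed epochs. Whether an epoch is executed is known before its samples are drawn.

**Noise outside the subspace.** Step 7 inserts $\eta=\xi_1+\xi_2-\xi_3-\xi_4$, whose summands are martingale differences. Given the start of the epoch,
$$\mathbb E\|Q\eta\|^2=\mathbb EX,\qquad\mathbb E\|\Pi\eta\|^2\le4\rho\sigma^2,\qquad\mathbb E\|\eta\|^q\le(4\sigma)^q.$$
The range of $Q$ lies in $\ker B^{\rm noise}$. We may therefore use (3) for the terms with $\|\eta\|\le h$. For the other terms, $\|Q\eta\|^2\le h^{2-q}\|\eta\|^q$. With $h=4\sigma(J/r)^{1/q}$, this gives
$$\mathbb E\sum X\le2rh^2+\big(16\rho\sigma^2+(4\sigma)^qh^{2-q}\big)\mathbb ES\le32\omega^2J+16\omega^2\,\mathbb ES.\tag{11}$$

**Failures of (T2).** Write $v=d+e$, where $d=\nabla F(u)-\nabla F(u')$ and $e=\xi_1-\xi_2$.

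The function $F-\langle\nabla F(u'),\cdot\rangle$ is minimized at $u'$. Comparing its values at $u'$ and $u-\Pi d/L_r$, and using Assumption 3.4.1, gives
$$F(u)-F(u')-\langle\nabla F(u'),u-u'\rangle\ge\frac{\|\Pi d\|^2}{2L_r}.$$
Exchanging $u$ and $u'$ and adding gives $\|\Pi d\|^2\le L_r\langle d,u-u'\rangle$. The same argument gives $\|d\|^2\le L\langle d,u-u'\rangle$.

Set $H=LJ/(L_rr)$ and $\|w\|_*^2=\|w\|^2/H+2\|\Pi w\|^2$. Since $J\ge J_r\ge r$, we have $H\ge\max\{L/L_r,J/r\}$ and $r\log H\le2J$. Since $u-u'=Qg_1/\ell$ and $\ell\ge120L_r$,
$$\|d\|_*^2\le3L_r\langle d,u-u'\rangle\le\tfrac1{40}\|Qd\|\,\|Qg_1\|.$$
When (T2) fails, $\|Qg_1\|<2\|Qv\|$ and $\nu<2\|Qv\|$. Therefore
$$\frac{\|v\|_*^2}{\|Qv\|^2}\le\frac1{10}\Big(1+\frac{\|Qe\|}{\|Qv\|}\Big)+\frac{8\|e\|_*^2}{\nu^2}\le\frac15+\frac{\|Qe\|^2/10+8\|e\|_*^2}{\nu^2}.\tag{12}$$

Let $S_2$ count the failures of (T2). Every vector inserted in step 6 has a component of norm at least one in $\ker B^{\rm curv}$. Apply (2) and (12), and extend the nonnegative sum to all epochs:
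$$\big(\log2-\tfrac15\big)S_2\le2J+\nu^{-2}\sum\big(\|Qe\|^2/10+8\|e\|_*^2\big).$$
Given the start of an epoch, $\mathbb E\|Qe\|^2\le\mathbb EX$ and $\mathbb E\|e\|_*^2\le2\sigma^2/H+4\rho\sigma^2\le4\omega^2$. Using (11) and $\nu^2=400\omega^2$, we obtain
$$0.49\,\mathbb ES_2\le2.008J+0.084\,\mathbb ES.$$

At most $J$ epochs are accepted, so Lemma A.2.1 gives
$$\mathbb ES\le J+\tfrac1{16}\mathbb ES+\mathbb ES_2\le5.1J+0.24\,\mathbb ES.$$
Hence $\mathbb ES\le7J$. Substituting this into (11) proves the second claim. ∎

### A.6 PROOF OF LEMMA A.2.3

All expectations are conditional on $\mathcal G$. Put $g=\nabla F(u)$ and $p=PP^{\mathsf T}g$. The third probe is fresh, so $\hat g=\bar g_3+Qg_3$ has mean $g$.

**Momentum.** Expand the update of $z$, using convexity of the squared norm and $\theta^2/(2\mu)=1/(8\ell)$:
$$\begin{aligned}\tfrac\mu2\mathbb E\|z^+-w^*\|^2\le{}&(1-\theta)\tfrac\mu2\|z-w^*\|^2+\theta\big(\tfrac\mu2\|u-w^*\|^2-\langle g,u-w^*\rangle\big)\\&-\theta(1-\theta)\langle g,z-u\rangle+\frac{\mathbb E\|\hat g\|^2}{8\ell}.\end{aligned}$$
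Strong convexity bounds the second term by $\theta(F^*-F(u))$. We also have $\theta(z-u)=(1+\theta)(y-u)-(x-u)$ and $\langle g,x-u\rangle\le F(x)-F(u)$. It follows that
$$\begin{aligned}\mathbb E\Psi^+\le{}&(1-\theta)\Psi-(1-\theta^2)\langle g,y-u\rangle+F(u')-F(u)\\&+\frac{\|g\|^2+\mathbb E\|\bar\xi_3\|^2+\mathbb E\|Q\xi_3\|^2}{8\ell}.\end{aligned}\tag{13}$$

**Progress inside the subspace.** Let $b=\chi+\|\bar\xi_1\|$. Since $\ell(y-u)=p-\zeta$, test (T1) gives $\|\zeta\|\le\frac14\|p-\zeta\|+b$. Thus $\|\zeta\|\le\frac13\|p\|+\frac43b$, and
$$\ell\langle g,y-u\rangle=\langle p,p-\zeta\rangle\ge\tfrac23\|p\|^2-\tfrac43b\|p\|\ge\tfrac13\|p\|^2-\tfrac43b^2.$$
As $\theta\le1/2$,
$$-\ell(1-\theta^2)\langle g,y-u\rangle\le-\tfrac14\|p\|^2+3\chi^2+3\|\bar\xi_1\|^2.\tag{14}$$

**Progress outside the subspace.** Let $t=\|Qg_1\|$, and note that $\nabla F(u')=g_1-v-\xi_2$. Convexity and (T2) give
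$$\begin{aligned}\ell\big(F(u')-F(u)\big)&\le-\langle g_1-v-\xi_2,Qg_1\rangle\\&\le-\tfrac12t^2+\tfrac12t\nu+t\|Q\xi_2\|\\&\le-\tfrac14t^2+\tfrac12\nu^2+2\|Q\xi_2\|^2.\end{aligned}$$
Since $t^2\ge\frac12\|Qg\|^2-\|Q\xi_1\|^2$,
$$\ell\big(F(u')-F(u)\big)\le-\tfrac18\|Qg\|^2+\tfrac12\nu^2+\tfrac14\|Q\xi_1\|^2+2\|Q\xi_2\|^2.\tag{15}$$

Insert (14) and (15) into (13). The gradient terms have a nonpositive sum because $\|g\|^2=\|p\|^2+\|Qg\|^2$. The remaining terms give the lemma. ∎

### A.7 PROOF OF THEOREM 3.4.1

Lemmas A.2.1 and A.2.2 give the number and length of the epochs. It remains to bound the error.

Put $\pi_i=\prod_{k=i}^J(1-\theta_k)$ and $\pi_{J+1}=1$. The first $\lceil J/2\rceil$ values of $a_i$ are at most $2a$, so $\pi_1\le\exp(-J/(2a))$. From $a_i\ge a_{i+1}-1$ we get $\theta_i^2(1-\theta_{i+1})\le\theta_{i+1}^2$. Consequently,
$$\pi_{i+1}\theta_i^2\le\theta_J^2\le16/J^2.\tag{16}$$

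Track $\pi_i\Psi$, where $i$ is the algorithm's counter. A rejected epoch leaves it unchanged. For an accepted epoch, multiply Lemma A.2.3 by $\pi_{i+1}$. Each index is accepted once. For the nonnegative terms $Y$, use (16) and then sum over all epochs. Truncating the number of epochs and applying Fatou's lemma gives
$$\mathbb EF(x)-F^*\le\pi_1\Psi_0+\frac{12}\mu\sum_{i=1}^J\pi_{i+1}\theta_i^2\chi_i^2+\frac{64}{\mu J^2}\Big(\frac{J\nu^2}2+\mathbb E\sum Y\Big).\tag{17}$$

Strong convexity gives $\Psi_0\le2\Delta$, and $2a\le88(\sqrt{\kappa_r}+\sqrt\kappa/s)$. This yields the exponential term of (4). By Lemma A.2.2,
$$\mathbb E\sum Y\le28J\sigma^2/s+288J\omega^2.$$
So the last term of (17) is at most $C(\sigma^2/s+\omega^2)/(\mu J)$.

For the middle term, note that $m_i\le m_J+1+2\log_2(a_J/a_i)$. Hence $m_i^3\le Cm_J^3(a_J/a_i)^{1/2}$. Define $Z_0=0$ and $Z_i=(1-\theta_i)Z_{i-1}+a_i^{-5/2}$. We claim that $Z_i\le2a_i^{-3/2}$. This holds for $i=1$. For the induction step, put $t=1/a_i$:
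$$a_i^{3/2}Z_i\le2(1-2t)(1-t)^{-3/2}+t\le2\sqrt{1-t}+t\le2.$$
It follows that
$$\sum_i\pi_{i+1}\theta_i^2m_i^3\le Cm_J^3a_J^{1/2}Z_J\le Cm_J^3/J.$$

Finally, $L/\ell_J\le\min\{s^2,64\kappa/(\kappa_r+J^2)\}$, so $m_J\le C\Lambda(J)$. The middle term of (17) is therefore at most $C\sigma^2\Lambda(J)^3/(\mu sJ)$. This proves (4). ∎

### A.8 PROOFS OF COROLLARIES

#### A.8.1 PROOF OF COROLLARY 3.4.1

Let $\mathcal E(J)$ be the second term of (4), viewed as a function of real $J>0$. It is nonincreasing, and
$$\mathcal E(J/b)\le b^2(1+2\log_2b)^3\,\mathcal E(J)\qquad(b\ge1).\tag{18}$$

A *capped run* executes Algorithm 1 for at most $224J$ epochs and returns its starting point if it has not finished. By Markov's inequality, this happens with probability at most $1/32$. Let $J_0=\lceil9a+J_r\rceil$. For $J\ge J_0$ we have $2\pi_1\le2\mathrm e^{-4.5}\le1/32$. By Appendix A.7, a capped run with initial error $\Delta'$ then has expected error at most $\Delta'/16+\mathcal E(J)$.

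Put $U=\lfloor T/(224c_0sJ_0)\rfloor$, and note that $sJ_0\le C(\sqrt\kappa+s\sqrt{\kappa_r}+sJ_r)$. If $U=0$, return $w_0$. Then (5) holds for a sufficiently small absolute $c$.

Otherwise, chain $\lceil U/2\rceil$ capped runs with parameter $J_0$, followed by runs with parameters $2J_0,\dots,2^kJ_0$. Here $k\ge0$ is the largest integer with $2^{k+1}-2\le\lfloor U/2\rfloor$. These runs take at most $T$ rounds, and $2^kJ_0\ge UJ_0/8\ge cK$. By (18), the final expected error is at most
$$16^{-U/2}\Delta+\sum_{j\ge0}16^{-j}\mathcal E(2^{k-j}J_0)\le16^{-U/2}\Delta+C\mathcal E(K).$$
This is (5). ∎

#### A.8.2 PROOF OF COROLLARY 3.4.2

For a sufficiently large $C$, take
$$J=\lceil C(J_r+K_\varepsilon)\rceil,\qquad s=\Big\lceil C\big(\sqrt\kappa\,\mathcal L+n\log^3(2+L/L_r)\big)/J\Big\rceil.$$
The inequality $J\ge Cr^{1-\alpha}n^\alpha$ implies $(r/J)^{1-2/q}/J\le1/(Cn)$. The other terms of (4) are bounded directly, and the total is at most $\varepsilon$. The round counts follow from $\mathbb ES\le7J$.

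Now let $M=N$. In the full round of a probe, let each client upload its average over all $s$ rounds of that probe. Each $\xi_j$ then has variance at most $\sigma^2/s$. Appendix A.5 applies with $(q,\rho,\sigma^2)$ replaced by $(2,1,\sigma^2/s)$, so we may use $\omega^2=2\sigma^2/s$. Lemmas A.2.1 and A.2.3 are unchanged, since neither uses independence between $\xi_j$ and $\bar\xi_j$. The bracket in (4) becomes $O(\Lambda(J)^3)$. It suffices to take $J=\lceil C(J_r+\sqrt{\kappa_r}\,\mathcal L)\rceil$, with $s$ as above. ∎

## B PROOF OF THEOREM 3.4.2

A run without a full round outputs $0$. On an instance with initial error $\Delta$, this can have probability at most $1/4$. Hence $K\ge3/4$. Let $e_1,e_2,\dots$ be the coordinate vectors. We may assume $K\le\sqrt\kappa\,\mathcal L+n$ when proving the bounds on $K$, so the dimension needed below depends only on the problem constants.

### B.1 RARE DIRECTIONS

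Take an integer $1\le d\le2K$ and put $p=1/(2M\tau K)$. Every client has stochastic gradient $\mu w-bW$. The vector $W$ equals each of $e_1,\dots,e_d$ with probability $p$, and equals $0$ otherwise. Thus
$$F(w)=\tfrac\mu2\|w\|^2-bp\sum_{j\le d}w_j.$$
Choose $b$ so that $F(0)-F^*=db^2p^2/(2\mu)=4\varepsilon$.

Suppose this instance satisfies Assumption 3.4.2. Coordinate $j$ of the output is zero unless $e_j$ is drawn in a full round. That event has probability at most $pM\tau K=1/2$. The expected error is then at least $2\varepsilon$, a contradiction. So the instance violates Assumption 3.4.2 for every choice of $\mathcal U$.

We now compute its noise. First,
$$\mathbb E\|\xi\|^2\le\frac{b^2dp}{M\tau}=16\mu\varepsilon K.\tag{19}$$
Let $Z\sim\operatorname{Bin}(M\tau,dp)$ count the nonzero draws in a round, so that $\mathbb EZ=d/(2K)\le1$. With $Z'\sim\operatorname{Bin}(M\tau-1,dp)$,
$$\mathbb EZ^q=\mathbb EZ\cdot\mathbb E(1+Z')^{q-1}\le C_q\,d/K,$$
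because $\mathbb E\,\mathrm e^{Z'}\le\mathrm e^{\mathrm e-1}$. Also $\|\xi\|\le b(Z+\mathbb EZ)/(M\tau)$ and $b^2/(M\tau)^2=32\mu\varepsilon K^2/d$. Hence
$$(\mathbb E\|\xi\|^q)^{2/q}\le C_q\,\mu\varepsilon K(K/d)^{1-2/q}.\tag{20}$$

Take $d=\lfloor2K\rfloor\ge K$. Either (19) exceeds $\rho\sigma^2$ or (20) exceeds $\sigma^2$. In both cases $K\ge c_q\rho n$.

Next take $d=\min\{r,\lfloor2K\rfloor\}$, and let $\mathcal U$ contain $e_1,\dots,e_d$. Then $\Pi\xi=0$, so (20) must exceed $\sigma^2$. If $d=r$, this gives $K\ge c_qr^{1-\alpha}n^\alpha$. Otherwise it gives $K\ge c_qn$. The bound on $K$ in (6) follows.

### B.2 TOTAL NUMBER OF ROUNDS

Consider two instances with stochastic gradients $\mu w-(\pm b+W)e_1$. Here $b^2=8\mu\varepsilon$, $e_1\in\mathcal U$ and $W\sim\mathcal N(0,M\tau\sigma^2/C_q)$, with $C_q$ large enough for Assumption 3.4.2.

Both instances have initial error $4\varepsilon$, and their errors at any common point sum to at least $8\varepsilon$. The two output distributions must therefore have total variation distance at least $3/4$. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $2b^2C_qT/\sigma^2$. Pinsker's inequality gives $T\ge c_qn$.

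### B.3 CURVATURE

Let $\lambda\ge2\mu$, $\beta=(\lambda-\mu)/6$ and $d=\lfloor2K\rfloor+2$. Let $\vartheta\in(0,1)$ solve $\beta(1-\vartheta)^2=\mu\vartheta$. Define
$$F(w)=\frac\beta2\Big[\sum_{j=1}^{d-1}(w_{j+1}-w_j)^2+(1-\vartheta)w_d^2\Big]+\frac\mu2\|w\|^2-\frac{\mu b}{1-\vartheta}w_1.$$
This function is $\lambda$-smooth and $\mu$-strongly convex. Substitution shows that $w_j^*=b\vartheta^{j-1}$ for $j\le d$. Choose $b$ so that $F(0)-F^*=\mu b^2/(2(1-\vartheta))=\Delta$.

We have $\log(1/\vartheta)\le(1-\vartheta)/\sqrt\vartheta=\sqrt{\mu/\beta}\le\sqrt{12\mu/\lambda}$ and $d-1\le4K$. Whenever $w_d=0$,
$$F(w)-F^*\ge\frac{\mu+\beta(1-\vartheta)}2(w_d^*)^2=\Delta\vartheta^{2d-2}\ge\Delta\exp\big(-28K\sqrt{\mu/\lambda}\big).\tag{21}$$

Clients return exact gradients, and we distribute $F$ in one of two ways.

- If there are no local steps, give $F$ to every client.
- If $M=N\ge2$, divide the clients into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Give the odd-numbered terms in brackets to one group and the even-numbered terms to the other, scaled by $N$ divided by the group size. Every client also receives the last two terms of $F$.

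In both cases $\xi=0$. Write $V_k=\operatorname{span}(e_1,\dots,e_k)$, and suppose $V\subseteq V_k$ with $k\ge1$. Without local steps, all gradients in a round lie in $V_{k+1}$. In the second construction, a client that owns the $k$-th term does not own the next one, so its gradient map preserves $V_{k+1}$. The gradient map of every other client preserves $V_k$. In either case, one full round leaves $V\subseteq V_{k+1}$.

With probability at least $1/2$, there are at most $\lfloor2K\rfloor$ full rounds, and the output then has $w_d=0$. If the instance is admissible, (21) and $\Delta\ge4\varepsilon$ give
$$K\ge\sqrt{\lambda/\mu}\;\mathcal L/56.$$
The choice $\lambda=L_r$ is always admissible. The choice $\lambda=L$ is admissible when $d\le r$, by taking $\mathcal U\supseteq V_d$. If $d>r$, then $5K\ge2K+2>r$. Hence
$$K\ge c\big(\sqrt{\kappa_r}\,\mathcal L+\min\{r,\sqrt\kappa\,\mathcal L\}\big).\tag{22}$$

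### B.4 COMBINING THE BOUNDS

If $r\le n$, then $r\le r^{1-\alpha}n^\alpha\le n$. If $n<r\le\sqrt\kappa\,\mathcal L$, then $r^{1-\alpha}n^\alpha\le r$. In both cases, (6) and (22) give $K\ge c_q(r+K_\varepsilon)$. In the remaining case, $r$ exceeds both $n$ and $\sqrt\kappa\,\mathcal L$, and they give $K\ge c_q(n+\sqrt\kappa\,\mathcal L)$. This proves (7). ∎
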